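# On the finite convergence of sampled Benders decomposition: a short proof under joint sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Philpott and Guan's theorem that DOASA algorithms solve a multistage stochastic linear program in finitely many iterations with probability 1. The setting is theirs: finitely many stagewise independent right-hand sides, nonempty bounded stage problems, and extreme-point dual solutions. Once the cuts have stopped changing, the proof is one pair of inequalities summed over the stages. Two conditions used tacitly in the original argument have to be stated. Ties must be broken consistently, and each backward outcome must be sampled infinitely often after each forward history. Without either one the theorem is false. For sampling schemes that do not depend on the problem, the second condition is necessary as well as sufficient for convergence on all problems.

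## 1 Introduction

Stochastic dual dynamic programming (SDDP) [9] approximates the future costs of a multistage stochastic linear program by cuts, computed at states visited along sampled scenarios. Some variants, such as CUPPS [2], also sample the subproblems used for a cut, and replace the unsolved ones by stored dual solutions. Philpott and Guan [10] gathered these methods into a class called DOASA. Their main theorem asserts almost sure finite convergence under two sampling properties, one for the forward pass and one for the backward pass.

Their proof, which develops a remark of Donohue [3] and responds to a gap in [2] and [8], has three parts. It shows that there are finitely many cuts. It then analyses algorithms with fixed scenarios, by an induction that compares the cuts with the true future costs. Finally it reduces DOASA to those algorithms. Shapiro [11] and Guigues and Bandarra [6] argue more directly when scenarios are drawn independently and every backward subproblem is solved. They too work back through the stages comparing the approximate problems with the true ones. For convex problems there are asymptotic results, such as [5].

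The purpose of this paper is to give a simpler proof that includes sampled backward passes and deterministic sampling rules. We keep the finiteness observation of [10] and replace the rest by a duality argument. The stored dual solutions are placed between the cuts of two consecutive stages, which gives two inequalities. Both hold for every policy, and both are equalities for the policy of the algorithm. The proof needs no auxiliary algorithm, no induction for the validity or exactness of the cuts, and no probabilistic estimate. The true future cost functions do not appear in it.

The last step, a telescoping sum along a policy, is a known device. Efroni et al. [4, Lemma 2] use it for real-time dynamic programming, and Leclère [7, Lemma 3.2] uses it to bound the iteration complexity of SDDP with randomly drawn scenarios.

The theorem of [10] is false if its two sampling properties are read literally, as separate conditions. What we prove is the theorem with the two imposed jointly, and with consistent tie-breaking, which is how the original proof uses them. This reading gives nothing away: any problem-independent sampling scheme that it excludes fails on some problem.

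Section 2 describes the problem and the algorithms. Section 3 gives the counterexample and then the proof. Section 4 examines the hypotheses.

## 2 Multistage Benders decomposition

We work under the assumptions of [10].

(A1) Only the right-hand sides of the constraints are random.

(A2) At each stage $t=2,\dots,T$ the right-hand side $\omega_t$ lies in a finite set $\Omega_t$, and each $\omega\in\Omega_t$ has probability $p_t(\omega)>0$.

(A3) The vectors $\omega_2,\dots,\omega_T$ are independent.

(A4) The feasible sets
$$X_1=\{y\ge0: A_1y=b_1\},\qquad X_t(x,\omega)=\{y\ge 0: A_ty=\omega-B_{t-1}x\}$$
are nonempty and bounded, for every outcome $\omega$ and every attainable previous decision $x$.

With $\mathcal Q_{T+1}\equiv0$ and $\mathcal Q_t(x)=\sum_\omega p_t(\omega)Q_t(x,\omega)$, the stage problems are
$$[LP_t]\qquad Q_t(x,\omega)=\min\{c_t^\top y+\mathcal Q_{t+1}(y): y\in X_t(x,\omega)\}.$$
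At $t=1$ the arguments $(x,\omega)$ are omitted, here and below. The problem to be solved is $[LP_1]$, with value $Q_1$.

A *history* of stage $t$ is an element of $\Omega_2\times\dots\times\Omega_t$, and stage 1 has only the empty history. A *policy* $y$ assigns a decision to each history, with $y_1\in X_1$ and $y_t(h,\omega)\in X_t(y_{t-1}(h),\omega)$. Its cost is
$$J(y)=\mathbb E\sum_{t=1}^T c_t^\top y_t .$$
By the dynamic programming principle (see [1]), $Q_1=\min_y J(y)$, and the minimizing policies are those that solve $[LP_t]$ at every history. We call them *optimal*.

For $t=2,\dots,T$ the algorithm keeps a set $\mathcal G_t$ of *cuts*, which are affine functions $g(x)=\alpha_g-\beta_g^\top x$, and a *pool* $\mathcal D_t$ of dual solutions. Both start empty, and nothing is ever removed. Put $\mathcal G_{T+1}=\{0\}$ and $V_t=\max_{g\in\mathcal G_t}g$. The approximate stage problem is the linear program
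$$[AP_t(x,\omega)]\qquad \min\{c_t^\top y+\theta:\ y\in X_t(x,\omega),\ \ \theta\ge g(y)\text{ for all } g\in\mathcal G_{t+1}\}.$$
Its dual feasible region is
$$\mathcal H_t=\Big\{(\pi,\rho): A_t^\top\pi+\sum_{g\in\mathcal G_{t+1}}\rho_g\beta_g\le c_t,\ \ \sum_g\rho_g=1,\ \ \rho\ge0\Big\},$$
which does not depend on $x$ or $\omega$. We store a point of $\mathcal H_t$ as its objective function
$$d(x,\omega)=\pi^\top(\omega-B_{t-1}x)+\sum_g\rho_g\alpha_g .$$
Weak duality says that
$$d(x,\omega)\le c_t^\top y+V_{t+1}(y)\qquad\text{for all } y\in X_t(x,\omega).\tag{1}$$
This remains true when further cuts are added, since they can only raise $V_{t+1}$.

**Cut Calculation Algorithm (CCA)** at stage $t$, state $x$ and sample $S\subseteq\Omega_t$

1. For each $\omega\in S$, solve $[AP_t(x,\omega)]$ and put an optimal extreme-point dual solution into $\mathcal D_t$.
2. For each $\omega\in\Omega_t$, let $d_\omega$ maximize $d(x,\omega)$ over $d\in\mathcal D_t$. Put the cut $\sum_\omega p_t(\omega)\,d_\omega(\cdot,\omega)$ into $\mathcal G_t$.

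Step 1 is skipped while $\mathcal G_{t+1}$ is empty, and step 2 while $\mathcal D_t$ is empty. As in [10], we presuppose that the duals have extreme points, which holds when each $A_t$ has full row rank.

This is the procedure of [10], except that a repeated cut is listed only once. Repetitions would produce no new functions $d$. Indeed, an extreme point cannot weight two copies of a cut, since weight could be shifted either way between them, and deleting the unused copies leaves an extreme point of $\mathcal H_t$.

The following observation is essentially [10, Lemma 1].

**Lemma 1** *Suppose that CCA is called infinitely often at each stage with a nonempty sample. Then from some call onwards all the sets $\mathcal D_t$ and $\mathcal G_t$ are nonempty and constant.*

**Proof.** This is true of $\mathcal G_{T+1}$. Once it is true of $\mathcal G_{t+1}$, the polyhedron $\mathcal H_t$ is fixed and has finitely many extreme points. So $\mathcal D_t$ becomes nonempty and then stops growing. A cut is determined by one member of $\mathcal D_t$ for each outcome, so the same follows for $\mathcal G_t$. ■

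Iteration $k=1,2,\dots$ of a DOASA algorithm has two steps.

**Step 1 (Forward pass).** Select a scenario $(\omega_2^k,\dots,\omega_{T-1}^k)$. For $t=1,\dots,T-1$, let $x_t^k$ solve $[AP_t(x_{t-1}^k,\omega_t^k)]$. While $\mathcal G_{t+1}$ is empty, any feasible decision may be used.

**Step 2 (Cut generation).** For $t=T,\dots,2$, select a sample $\Omega_t^k\subseteq\Omega_t$ and call CCA at stage $t$ and state $x_{t-1}^k$.

We write $C_1^k$ for the value of $[AP_1]$ in iteration $k$. We say that *ties are broken consistently* if the decision returned for $[AP_t(x,\omega)]$ depends only on $t$, $x$, $\omega$ and the set $\mathcal G_{t+1}$. The cuts then define a policy, obtained by solving $[AP_1],\dots,[AP_T]$ in turn along each history. This convention is implicit in the proofs of Lemmas 2 and 3 of [10], where unchanged cuts are taken to give unchanged decisions.

The *Forward Pass Sampling Property* (FPSP) of [10] asks that, almost surely, each scenario be selected infinitely often. The *Backward Pass Sampling Property* (BPSP) asks that, almost surely, each $\omega\in\Omega_t$ belong to infinitely many of the $\Omega_t^k$. We use the two in combination.

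**Joint Sampling Property (JSP).** For each $t=2,\dots,T$, each history $h$ of stage $t-1$ and each $\omega\in\Omega_t$, with probability 1 there are infinitely many $k$ such that
$$(\omega_2^k,\dots,\omega_{t-1}^k)=h\quad\text{and}\quad\omega\in\Omega_t^k.\tag{2}$$

JSP implies FPSP and BPSP. When $\Omega_t^k=\Omega_t$ throughout, as in SDDP, it is the same as FPSP.

## 3 Convergence of DOASA algorithms

### 3.1 Previous results

Theorem 5 of [10] states that FPSP and BPSP give almost sure finite convergence to an optimal solution. Its proof, through Lemma 4 there, needs every outcome to be sampled at the state reached along every scenario. That is JSP, and it does not follow from FPSP and BPSP. The next example shows that the conclusion does not follow from them either. Slack variables are left implicit in all our examples.

**Example.** Let $T=3$, and let $\omega_2$ and $\omega_3$ be uniform on $\{0,2\}$. Stage 1 chooses $u\in[0,1]$ at cost $-u$. Stage 2 sets $v=u+\omega_2$ at no cost. Stage 3 solves
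$$\min\{8z:\ z\ge v+\omega_3-4,\ \ 0\le z\le1\}.$$
The last stage costs $8u$ if $\omega_2=\omega_3=2$, and nothing otherwise. The expected total cost is therefore $u$, and the unique optimal first decision is $u=0$.

Draw the $\omega_2^k$ independently and uniformly, and take $\Omega_2^k=\Omega_2$ and $\Omega_3^k=\{2-\omega_2^k\}$. Both FPSP and BPSP hold. Every stage 3 problem that is solved has $v+\omega_3-4=u-2<0$, so its multipliers are zero. Hence $\mathcal G_3=\{0\}$. The only extreme point of $\mathcal H_2$ then has $\pi=0$, so $\mathcal G_2=\{0\}$ as well. From then on the algorithm always chooses $u=1$. Its bound stays at $-1$ and its policy costs $1$, whereas $Q_1=0$.

### 3.2 A direct proof

**Theorem 2** *Assume (A1)–(A4), and let DOASA break ties consistently and satisfy JSP. Then with probability 1 there is an iteration after which the cuts do not change, the policy they define is optimal, and $C_1^k=Q_1$.*

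**Proof.** Fix a run in which each of the finitely many events (2) occurs infinitely often. Almost every run is of this kind. By Lemma 1 the cuts and pools are constant after some iteration $K$. Let $\mathcal D_t$ and $V_t$ denote their final versions, and let $\bar x$ be the policy defined by the final cuts.

Take any policy $y$, a stage $t\ge2$ and a history $h$ of stage $t-1$. Write $x=y_{t-1}(h)$ and $y_\omega=y_t(h,\omega)$. Then
$$V_t(x)\ \le\ \sum_\omega p_t(\omega)\max_{d\in\mathcal D_t}d(x,\omega)\ \le\ \sum_\omega p_t(\omega)\big[c_t^\top y_\omega+V_{t+1}(y_\omega)\big].\tag{3}$$
The first inequality holds because every cut is an average of members of the pool. The second is (1).

For $y=\bar x$ both are equalities. Given $\omega$, choose an iteration after $K$ that satisfies (2). Its forward pass follows $h$, so it calls CCA at $x$. Step 1 of that call finds a $d\in\mathcal D_t$ with $d(x,\omega)=c_t^\top y_\omega+V_{t+1}(y_\omega)$, by strong duality. As $\omega$ was arbitrary, the second inequality is tight. Step 2 finds a cut in $\mathcal G_t$ whose value at $x$ is the middle term of (3), so the first is tight too.

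Average (3) over $h$, using (A3), and sum over $t=2,\dots,T$. The terms in $V_3,\dots,V_T$ cancel and $V_{T+1}=0$. Adding $c_1^\top y_1$, we obtain for $k>K$
$$J(y)\ \ge\ c_1^\top y_1+V_2(y_1)\ \ge\ C_1^k,$$
with equality throughout when $y=\bar x$. Hence $\bar x$ minimizes $J$, and $C_1^k=J(\bar x)=Q_1$. ■

**Remark 3.1:** The proof does not depend on the order of the calls to CCA within an iteration, or on whether a new cut is used at once or only from the next iteration. It also allows several scenarios per iteration, provided that (2) holds infinitely often for one of them and its own samples. It therefore covers the algorithm of [10, Lemma 4], which traverses all scenarios, when BPSP holds for the samples of each scenario.

## 4 Discussion

Nothing in this section is needed for Theorem 2. We first check that JSP holds for the usual sampling schemes.

**Lemma 3** *JSP holds in each of the following cases.*

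*(a) The selections made in different iterations are independent and identically distributed, and each event (2) has positive probability.*

*(b) FPSP holds, and there is an $\varepsilon>0$ such that each $\omega\in\Omega_t$ lies in $\Omega_t^k$ with conditional probability at least $\varepsilon$, given the earlier iterations and the current scenario.*

**Proof.** Case (a) is the second Borel–Cantelli lemma. For (b) we use Lévy's extension [12, Theorem 12.15]: if events $E_k$ are adapted to a filtration $(\mathcal F_k)$, then infinitely many of them occur almost surely on the event $\sum_k\Pr[E_k\mid\mathcal F_{k-1}]=\infty$. Let $E_k$ be the event (2), and let $\mathcal F_{k-1}$ be generated by the first $k-1$ iterations and the $k$th scenario. The $k$th term of the sum is at least $\varepsilon$ whenever that scenario begins with $h$. By FPSP this happens infinitely often. ■

Case (a) includes CUPPS, where $\Omega_t^k=\{\omega_t^k\}$, and independent sampling in the two passes. Case (b) with $\varepsilon=1$ includes SDDP, AND and ReSa, as described in [10, Remark 4.4]. Deterministic rules also qualify. For instance, one may cycle through $\Omega_2\times\dots\times\Omega_T$ with $\Omega_t^k=\{\omega_t^k\}$.

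We next show that JSP cannot be weakened. Fix $T$, the number of outcomes at each stage, and their probabilities. Call a sampling scheme *problem-independent* if it selects the labels of outcomes without reference to the remaining data or to the iterates.

**Proposition 4** *If a problem-independent sampling scheme violates JSP, then there is a problem satisfying (A1)–(A4) on which DOASA fails to converge with positive probability.*

**Proof.** There are $t$, $h$, $\omega$ and an integer $n$ such that, with positive probability, (2) occurs fewer than $n$ times. Let $p>0$ be the probability of the history $(h,\omega)$, and put $L=(n+1)/p$. Give the outcomes at each stage $s$ distinct numerical values $\xi_s$. Use $0$ for those that make up $(h,\omega)$, and numbers at least $2$ for all others.

Stage 1 chooses $u\in[0,1]^n$ at cost $-\sum_ju_j$. Each stage $s=2,\dots,t-1$ copies $u$ and sets $w_s=w_{s-1}+\xi_s$ at no cost, where $w_1=0$. Stage $t$ solves
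$$\min\{Lz:\ z\ge u_j-w_{t-1}-\xi_t\ \ (j=1,\dots,n),\ \ 0\le z\le2\}.$$
Any later stage sets $x_s=\xi_s$ at no cost, and so yields only the zero cut. The expected cost is $-\sum_ju_j+(n+1)\max_ju_j$, and its unique minimizer is $u=0$.

At an extreme point of $\mathcal H_t$, either $\pi=0$, or $\pi$ puts weight $L$ on just one of the $n$ constraints involving $u$. Off the history $(h,\omega)$ only $\pi=0$ is optimal. So in a run where (2) occurs fewer than $n$ times, some coordinate $u_j$ appears in no member of $\mathcal D_t$, and hence in no cut of $\mathcal G_t$.

At a stage $s$ with $2\le s<t$ we have $A_s=I$ and $c_s=0$, so every extreme point of $\mathcal H_s$ has $\pi=-\sum_g\rho_g\beta_g$. The absence of $u_j$ therefore passes from $\mathcal G_{s+1}$ to $\mathcal G_s$, and so to $\mathcal G_2$. Either $\mathcal G_2$ stays empty and the bound stays at $-\infty$, or from some iteration onwards every solution of $[AP_1]$ has $u_j=1$. ■

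**Remark 4.1:** The condition on ties cannot simply be dropped, even when every backward subproblem is solved. Let $T=3$, with $\omega_2$ uniform on $\{0,1\}$ and stage 3 deterministic. Stage 1 chooses $u\in[0,1]$ at no cost, stage 2 passes on $(u,\omega_2)$, and stage 3 solves
$$\min\{z:\ z\ge\pm4(u-\omega_2)-1,\ \ 0\le z\le4\}.$$
Let $\omega_2^k$ alternate between $0$ and $1$, and take $\Omega_t^k=\Omega_t$, so that JSP holds. Suppose the solver alternates in step with the scenario and returns $u=\omega_2^k$. Then every stage 3 multiplier is zero, every cut is zero, and the returned $u$ does solve $[AP_1]$. Yet $u=0$ and $u=1$ both have expected cost $3/2$, while $u=1/2$ has expected cost $1$.
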